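# Certifying Approximated Distributions of Cell Populations from a Few Species at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—The variability of a population of cells is described by a joint distribution over many species, which is replaced in practice by a product or a Chow-Liu tree. Only small marginals can then be compared with the truth. For arbitrary distributions, such comparisons give no useful upper bound on the error of the joint distribution. We prove that they do when the distribution is produced by reactions in continuous time.

We start with networks of finite-valued species whose reactions have bounded size, overlap and rate. For approximations with bounded, Lipschitz potentials and an exact initial condition, the largest Kullback-Leibler error over a time interval is equivalent to the largest sum of errors on bounded panels of species. The factor is independent of the number of species for products, disjoint clusters and trees of polynomial growth, and polynomial in it for all trees of bounded degree. It grows at most quadratically with the horizon, and stays bounded if every species undergoes random turnover. No reversibility, weak coupling or mixing assumption on the network is needed. The joint error can thus be estimated, up to such factors, from polynomially many simulated cells. The corresponding statement for dynamic Bayesian networks is false.

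Then we ask when pairs of species suffice. At steady state, with turnover and reactions involving at most two species, the Chow-Liu tree captures an explicit fraction of the total correlation, depending only on the degree and a ratio of rates. For bimolecular mass-action kinetics with dilution and finite second moments, the total correlation at steady state is bounded by an explicit sum of second-moment terms.

**Index Terms**—Reaction networks, population of cells, Chow-Liu trees, a posteriori error bounds.

## 1 Introduction

Pichené, Palaniappan, Fabre and Genest [1] model a population of cells by the joint distribution of its species. They approximate it by a Chow-Liu tree [2] and propagate this tree through a dynamic Bayesian network (DBN). Their experiments are encouraging, but on the larger pathways they can only compare marginals and pairwise mutual informations. Two questions remain. Is the *joint* distribution accurate? And for which pathways should correlations between pairs be expected to matter?

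The error analysis of [1], inspired by Boyen and Koller [3], does not settle the first question. It needs the joint entropy, and bounds it from below by listing likely configurations. A list of $k\ge3$ configurations certifies an entropy of at most $\log k$, whereas the entropy is typically linear in the number $n$ of species. For general distributions this obstacle cannot be avoided: even testing uniformity takes a number of samples exponential in $n$ [4].

In this paper, we show that the obstacle disappears when the distribution is generated by local reactions in continuous time. To each reaction we attach a *panel*, made of its species and of their neighbors in the approximation. Let $E(t)$ be the Kullback-Leibler error of the joint distribution, and $\ell(t)$ the sum of the errors on the panels. Under the boundedness assumptions of Section 2, Theorem 1 states that
$$\frac{\ell(t)}{CA}\ \le\ E(t)\ \le\ 3E(0)+CA\,\tau^2\max_{s\le t}\ell(s).$$
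Here $C$ does not depend on $n$. The constant $A$ depends only on the approximation, and equals 1 for a product. Finally $\tau\le1+t$, and $\tau$ stays bounded if the species undergo turnover. The network may have arbitrary feedback, and its law need not satisfy any conditional independence. Correlations of high order can arise, but they must first leave a comparable trace on the panels.

We then address the second question for two classes of kinetics, with explicit constants. For steady states of two-species reactions with turnover, the Chow-Liu tree removes a guaranteed fraction of the error of the fully factored approximation (Theorem 2). For bimolecular mass action with finite second moments, the joint error is controlled by means and covariances, with no cap on copy numbers (Theorem 3).

Inequalities bounding a global divergence by local ones are known when *both* distributions are graphical models, such as Bayesian networks on a common graph [5] or Ising models [6]. The law of a pathway is generally not of this kind. Subadditivity of relative entropy, recently strengthened by Arnese and Lacker [7], goes in the opposite direction. Semidefinite relaxations [8] certify local observables of a steady state, but not its joint law.

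The closest technique is Yau's relative entropy method [9], [10], from which we start. It bounds the growth of $E$ by expectations of local functions. Related arguments show that local equilibrium determines the entropy per site in hydrodynamic limits [11], [12]. Applied directly, the method gives a bound of order $\sqrt{n\ell}$, which is not comparable to the error. Our main step is to subtract from $E$ the part that local functions can detect. The terms of first order then cancel, leaving a bound of order $\ell$. To our knowledge, no such two-sided estimate was known for general local dynamics.

The sufficiency of pairwise statistics in biological networks has been explored numerically in [13]. For mass action, complex balance gives a product of Poisson laws [14], and the converse results [15], [16] assume that the whole distribution has Poisson form. With dilution, our bound yields a converse that needs only second moments. A related moment formula, for thermodynamic entropy production, appears in [17].

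Section 2 defines the models and the two errors. Section 3 proves the main theorem, and Section 4 draws its consequences for inference. Section 5 deals with pairs of species. Two technical proofs are given in the appendices.

## 2 Reaction Networks and Their Approximations

**Notation.** Species are indexed by $I=\{1,\dots,n\}$ and take values in a finite set $V$. We write $P_U$ for the marginal of $P$ on $U\subseteq I$, $P[g]$ for an expectation, and $x_{-i}$ for $x_{I\setminus\{i\}}$. The Euclidean norm is $|\cdot|$, logarithms are natural, and $KL(P,Q)=P[\log(P/Q)]$. We set
$$\Psi(a,b)=a\log(a/b)-a+b\ \ge 0.$$

Let $P_{\rm FF}$ be the product of the marginals of $P$. For a tree $T$, let $P_T$ be the tree distribution with the edge marginals of $P$. The *total correlation* is $TC(P)=KL(P,P_{\rm FF})$. Writing $MI_{ij}$ for the mutual information of $X_i$ and $X_j$, one has [2]
$$KL(P,P_T)=TC(P)-\sum_{\{i,j\}\in T}MI_{ij}.\tag{1}$$
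The Chow-Liu tree maximizes the last sum.

### 2.1 Networks

A reaction $r$ has a support $S_r\subseteq I$ and jump rates $c_r(x,x')\ge0$. It reads and changes only the variables in $S_r$. Rates may depend on time in a piecewise continuous way, except when we speak of steady states. The generator is
$$L=\sum_rL_r,\qquad L_rg(x)=\sum_{x'}c_r(x,x')\,(g(x')-g(x)),$$
and the population evolves by $\frac{d}{dt}P^t[g]=P^t[Lg]$.

For each $i$, the reactions include a *turnover* reaction with support $\{i\}$, which redraws $X_i$ uniformly at rate $\lambda\in[0,1]$. The value $\lambda=0$ is allowed. If $\lambda>0$, the steady state is unique and positive.

Fix $D\ge2$. The network is *$D$-regular* if:

- $|V|\le D$, and every support has at most $D$ species,
- every species belongs to at most $D$ reactions,
- $\sum_{x'}c_r(x,x')\le D$ for all $r$ and $x$.

### 2.2 Approximations

We consider approximations defined on a fixed family of clusters $K\subseteq I$:
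$$B^t(x)\ \propto\ \exp\sum_Kh^t_K(x_K).$$
Such an approximation is *$D$-regular* if:

- every cluster has at most $D$ species, and every species is in at most $D$ clusters,
- the potentials are continuous and piecewise $C^1$ in $t$, with $|h_K^t|\le D$ and $|\partial_th_K^t|\le D$.

It does not matter how $B^t$ was obtained. Throughout, $C$ denotes constants that depend only on $D$ and may change from line to line.

For instance, take a tree $T$ of bounded degree. Then $B^t=P^t_T$ is regular, for a larger $D$, as long as the edge marginals are bounded below. Turnover preserves such a bound, since
$$\tfrac{d}{dt}P^t_U(x_U)\ \ge\ \tfrac{\lambda}{D}\sum_{i\in U}P^t_{U\setminus i}(x_{U\setminus i})-|U|D^2P_U^t(x_U).$$
Thus, for $0<\gamma\le\lambda/D^3$, the inequalities $P_U\ge\gamma^{|U|}$ for $|U|\le2$ persist in time. They always hold at steady state.

### 2.3 Global and Local Errors

The *panel* $U_r$ is the union of $S_r$ and of the clusters meeting $S_r$. Each panel has at most $C$ species, and each species is in at most $C$ panels. Every cluster lies in the panel of a turnover reaction. The *local error* is
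$$\mathrm{Loc}(Q,B)=\sum_rKL(Q_{U_r},B_{U_r}).$$

As a running example, take three bits, and let $\Delta_0$ be uniform on $\{000,011,101,110\}$. Its pair marginals are uniform, but it has divergence $\log 2$ from the uniform distribution $B$. Two-species reactions can drive $B$ arbitrarily close to $\Delta_0$. First run the reactions $X_2:=X_1$ and $X_3:=0$. Then switch to a reaction that flips $X_2$ and $X_3$ together. At the end, the local error is almost zero. An upper bound on the global error must therefore use earlier times as well.

We need one constant attached to the approximation. For $U\subseteq I$, let
$$d_U(Q,B)=Q\big[KL\big(Q_U(\cdot\mid X_{I\setminus U}),\,B_U(\cdot\mid X_{I\setminus U})\big)\big].$$
The *approximate tensorization constant* $A(B)$ [18] is the least $A\ge1$ such that
$$KL(Q,B)\le A\sum_id_{\{i\}}(Q,B)\quad\text{for all }Q.\tag{2}$$

**Proposition 1.** Let $B$ be $D$-regular.

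1. If $B$ is a product, then $A(B)=1$. If its clusters are disjoint, then $A(B)\le C$.
2. If its clusters are vertices and edges of a forest, then $A(B)\le n^C$.
3. If moreover every ball of radius $k\ge1$ in the forest has at most $Dk^D$ vertices, then $A(B)\le C$.

Estimates of this kind are well known [18]–[20]. Appendix 1 proves the form used here.

## 3 From Local to Global Errors

In this section, the network and the approximation are $D$-regular, and $A(B^t)\le A$ at all times.

### 3.1 Sums of Local Functions

Fix a basis $\phi_0=1,\phi_1,\dots,\phi_{|V|-1}$ of the functions on $V$, orthonormal for the uniform distribution. For a multi-index $\alpha$, let $\phi_\alpha(x)=\prod_i\phi_{\alpha_i}(x_i)$. Let $\mathcal F$ be the set of nonzero $\alpha$ whose support lies in a panel, and let $\phi=(\phi_\alpha)_{\alpha\in\mathcal F}$. For $\theta\in\mathbb R^{\mathcal F}$, define
$$g_\theta=\theta\cdot\phi,\qquad B_\theta\propto B\,e^{g_\theta}.$$

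**Lemma 1.** For every distribution $Q$ and every $u\in\mathbb R^{\mathcal F}$:

(a) The quantities $\mathrm{Loc}(Q,B)$, $\sum_r|Q_{U_r}-B_{U_r}|^2$ and $|(Q-B)[\phi]|^2$ are within a factor $C$ of each other.

(b) Both $|(Q-B)[g_u]|$ and $|(Q-B)[Lg_u]|$ are at most $C|u|\sqrt{A\,KL(Q,B)}$.

(c) If $\|\theta\|_\infty\le1$, then $\mathrm{Var}_{B_\theta}(g_u)\ge|u|^2/C$.

*Proof:* (a) On a panel $U$, we have $B_U\ge1/C$. Pinsker's inequality and the bound $KL\le\chi^2$ compare the first two quantities. Parseval's identity compares the last two, as each $\alpha\in\mathcal F$ is supported in between 1 and $C$ panels.

(b) We use Herbst's argument [21]. For a function $g$, let $o_i$ be its largest change when only $x_i$ changes, and let $o^2=\sum_io_i^2$. Let $Q_z\propto Be^{zg}$ for $z>0$. Given $x_{-i}$, the variance of $g$ is at most $o_i^2/4$ under any law. Hence
$$d_{\{i\}}(Q_z,B)\le\int_0^zy\,\frac{o_i^2}{4}\,dy,\qquad\text{and by (2),}\qquad KL(Q_z,B)\le \frac{Az^2o^2}{8}.\tag{3}$$
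The derivative of $z^{-1}\log B[e^{z(g-B[g])}]$ is $KL(Q_z,B)/z^2$. Therefore $\log B[e^{z(g-B[g])}]\le Az^2o^2/8$. The entropy inequality then gives
$$z\,(Q-B)[g]\le KL(Q,B)+Az^2o^2/8.$$
Optimizing over $z$, for $g$ and for $-g$, yields $|(Q-B)[g]|\le o\sqrt{A\,KL(Q,B)/2}$.

Each of the functions $\phi_\alpha$ and $L\phi_\alpha$ is bounded by $C$ and depends on at most $C$ variables. Each variable occurs in at most $C$ of them. So $o\le C|u|$ for both $g_u$ and $Lg_u$.

(c) For a panel $U$, let the block $U^+$ be the union of the panels meeting $U$. Say that two panels conflict if some panel meets both of their blocks. Each panel has at most $C$ conflicts, so the panels split into at most $C$ classes without conflicts.

Fix a class, and condition $B_\theta$ on the variables outside its blocks. The blocks are disjoint and conditionally independent, and $g_u$ is a constant plus one function of each block. Its conditional variance is thus a sum over blocks. The conditional law of $U^+$ is at least $1/C$ times the uniform law. So the term of $U^+$ is at least $1/C$ times the corresponding uniform variance.

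Any index in $\mathcal F$ whose support meets $U$ is supported in $U^+$. Hence, for $\alpha\in\mathcal F$ supported in $U$, the coefficient of $\phi_\alpha$ in the function of $U^+$ is exactly $u_\alpha$. It follows that
$$\mathrm{Var}_{B_\theta}(g_u)\ge\frac1C\sum_{U\text{ in the class}}\ \sum_{\mathrm{supp}\,\alpha\subseteq U}u_\alpha^2.$$
Averaging over the classes concludes the proof. □

### 3.2 The Entropy Balance

Let $c=\sum_rc_r$, and define
$$R(x)=\sum_{x'}\Big(\frac{B(x')}{B(x)}\,c(x',x)-c(x,x')\Big),$$
so that $B[Lg]=B[Rg]$ for all $g$. The contribution of reaction $r$ to $R$ is bounded by $C$ and depends only on $x_{U_r}$.

For a positive distribution $Q$ with $f=Q/B$, define the dissipation
$$\mathrm{Dis}(Q)=\sum_{x,x'}B(x)\,c(x,x')\,\Psi(f(x),f(x')).$$
Expanding $\Psi$ gives the identity behind Yau's method [9], [10]:
$$Q[L\log f]=-\mathrm{Dis}(Q)+Q[R].\tag{4}$$

Turnover gives a lower bound on the dissipation. It moves $X_i$ to the value $b$ at rate $\lambda/|V|\ge(\lambda/D)B(b\mid x_{-i})$. Keeping only these jumps and using the convexity of $\Psi$ in its second argument, we obtain
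$$\mathrm{Dis}(Q)\ \ge\ \frac\lambda D\sum_iB\big[\Psi(f,B[f\mid X_{-i}])\big]=\frac\lambda D\sum_id_{\{i\}}(Q,B)\ \ge\ \frac{\lambda}{DA}KL(Q,B).\tag{5}$$

### 3.3 The Main Theorem

**Theorem 1.** Consider a $D$-regular network and a $D$-regular approximation with $A(B^s)\le A$ for $s\le t$. Let $E(s)=KL(P^s,B^s)$ and $\ell(s)=\mathrm{Loc}(P^s,B^s)$. Let $\tau=\min(1+t,A/\lambda)$, with $\tau=1+t$ if $\lambda=0$. Then
$$\frac{\ell(t)}{CA}\ \le\ E(t)\ \le\ 3E(0)+CA\,\tau^2\max_{s\le t}\ell(s).\tag{6}$$
If $\lambda>0$ and $P$ is the steady state, then every $D$-regular $B$ with $A(B)\le A$ satisfies
$$\frac{\mathrm{Loc}(P,B)}{CA}\ \le\ KL(P,B)\ \le\ \frac{CA^3}{\lambda^2}\,\mathrm{Loc}(P,B).\tag{7}$$

*Proof:* We omit the time index. Let $\delta=(P-B)[\phi]$. Lemma 1(b) with $u=\delta$ gives $|\delta|^2\le CAE$. The lower bounds follow from Lemma 1(a).

For the upper bounds, we may assume by continuity that $P^0$ is positive. Then $P$ is positive at all times.

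*First step: the locally detectable part of the error.* Define
$$F(\theta)=P[g_\theta]-\log B[e^{g_\theta}],\qquad W=\max_{\|\theta\|_\infty\le1}F(\theta).$$
This is the dual form of an information projection [22], restricted to a cube. We have $F(0)=0$ and $\nabla F(0)=\delta$. By Lemma 1(c), $F$ is strongly concave on the cube, where
$$F(\theta)\le\theta\cdot\delta-|\theta|^2/C.$$
From now on, $\theta$ is the unique maximizer, $g=g_\theta$ and $\mu=B_\theta$. Since $F(\theta)\ge0$, and $F\le E$ by the entropy inequality,
$$|\theta|^2\le C\ell,\qquad 0\le W\le\min(E,C\ell).\tag{8}$$

Let $\xi=\nabla F(\theta)=(P-\mu)[\phi]$. By optimality, $\theta\cdot\xi\ge0$, and $\xi_\alpha=0$ unless $|\theta_\alpha|=1$. At most $|\theta|^2$ coordinates satisfy $|\theta_\alpha|=1$, and each $|\xi_\alpha|$ is at most $C$. Therefore
$$\|\xi\|_1\le C\ell,\qquad KL(\mu,B)=W-\theta\cdot\xi\le E.\tag{9}$$

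*Second step: cancellation.* Let $H=\partial_t\log B$. By (4),
$$\dot E=-\mathrm{Dis}(P)+P[R-H].$$
The cube is fixed and the maximizer is unique, so the envelope theorem gives $\dot W=P[Lg]-\mu[H]$. Now $\log(\mu/B)$ equals $g$ up to a constant. Applying (4) to $\mu$ yields
$$\dot W=(P-\mu)[Lg]-\mathrm{Dis}(\mu)+\mu[R-H].$$
Hence $Z=E-W\ge0$ satisfies, outside a discrete set of times,
$$\dot Z=-\mathrm{Dis}(P)+\mathrm{Dis}(\mu)+(P-\mu)[R-H]-(P-\mu)[Lg].\tag{10}$$

*Third step: bounding the last three terms.* A jump of reaction $r$ changes $g$ by an amount $z$ with
$$|z|\le C\sum_{\alpha:\ \mathrm{supp}\,\alpha\,\cap\,S_r\ne\emptyset}|\theta_\alpha|\le C.$$
It contributes $\mu(x)c_r(x,x')(e^z-1-z)$ to $\mathrm{Dis}(\mu)$, and $e^z-1-z\le Cz^2$. Summing gives $\mathrm{Dis}(\mu)\le C|\theta|^2\le C\ell$.

Up to a constant, $R-H$ is a sum of one bounded function per panel. So it equals $g_w$ plus a constant, with $\|w\|_\infty\le C$. By (9),
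$$(P-\mu)[R-H]=w\cdot\xi\le C\ell.$$

Finally, we apply Lemma 1(b) to $P$ and to $\mu$. With (8) and (9), this gives
$$|(P-\mu)[Lg]|\le C\sqrt{A\ell E}\le\eta E+CA\ell/\eta$$
for every $\eta\in(0,1]$. Inserting these bounds and (5) into (10), and using $Z\le E\le Z+C\ell$, we obtain
$$\dot Z\le\Big(\eta-\frac{\lambda}{DA}\Big)Z+\frac{CA}{\eta}\,\ell.\tag{11}$$

*Last step: integration.* For the fixed horizon $t$, the choice $\eta=1/(1+t)$ gives
$$Z(t)\le e\,Z(0)+CA(1+t)\int_0^t\ell(s)\,ds.$$
If $\lambda>0$, the choice $\eta=\lambda/(2DA)$ gives
$$Z(t)\le e^{-\eta t}Z(0)+\frac{CA}{\eta}\int_0^te^{-\eta(t-s)}\ell(s)\,ds.$$
As $Z(0)\le E(0)$ and $E(t)\le Z(t)+C\ell(t)$, these two bounds imply (6). At steady state, with $B$ constant, $\dot Z=0$. The second choice of $\eta$ in (11) then gives (7). □

## 4 Consequences for Inference

### 4.1 Measuring the Joint Error

Theorem 1 replaces the computation of a joint entropy by small histograms.

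> **Algorithm 1: Panel certificate**
>
> **Input:** a simulator, the supports $S_r$, the approximation $(B^s)_{s\le t}$, a bound $A$, and $\varepsilon,p\in(0,1)$.
>
> 1. Simulate $N=\lceil C\varepsilon^{-1}\log(2nA(1+t)/(\varepsilon p))\rceil$ independent cells.
> 2. At each multiple $s\in[0,t]$ of $\sqrt\varepsilon/A$, form the empirical marginals $\hat P^s_{U_r}$.
> 3. Return $\hat\ell=\max_s\sum_r|\hat P^s_{U_r}-B^s_{U_r}|^2$.

**Corollary 1.** Under the assumptions of (6), suppose that $B^0=P^0$. With probability at least $1-p$,
$$\frac{\hat\ell}{CA}-\varepsilon n\ \le\ \max_{s\le t}KL(P^s,B^s)\ \le\ CA\,\tau^2(\hat\ell+\varepsilon n).$$

*Proof:* There are at most $Cn$ histogram entries per time point. By Hoeffding's inequality and a union bound, all are accurate to $\sqrt\varepsilon$ with probability at least $1-p$.

It remains to control the times between grid points. The panel probabilities of $P^s$ are $C$-Lipschitz in $s$. By (3), $KL(B^s,B^{s'})\le CAn(s-s')^2$. Lemma 1(a,b) then bounds the squared distance between the vectors of panel probabilities of $B^s$ and $B^{s'}$ by $CA^2n(s-s')^2$.

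Thus $\hat\ell^{1/2}$ is within $C\sqrt{\varepsilon n}$ of $\max_{s\le t}(\sum_r|P^s_{U_r}-B^s_{U_r}|^2)^{1/2}$. We conclude by Lemma 1(a) and (6). □

For trees, the marginals $B_{U_r}$ are computed by message passing [1], so the algorithm runs in polynomial time. For trees of polynomial growth, a fixed horizon and a fixed accuracy per species require only $O(\log n)$ cells.

### 4.2 Long-Run Accuracy of Tree Inference

In continuous time, inference on a fixed tree $T$ maintains a tree distribution $Q^t$ such that
$$\tfrac{d}{dt}Q^t[g]=Q^t[Lg]\quad\text{for every function }g\text{ of an edge of }T.$$
This is the continuous-time counterpart of the recursion in [1]. Positive edge marginals stay positive, because their outflow rates are bounded.

**Proposition 2.** Let $P$ be the steady state of a $D$-regular network with $\lambda>0$. Let $T$ have degree at most $D$, and let $A=A(P_T)$. From any positive tree distribution $Q^0$ on $T$, tree inference satisfies
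$$KL(Q^t,P_T)\le e^{-t/(CA)}KL(Q^0,P_T)+CA^4\,KL(P,P_T),$$
where $C$ may also depend on $\lambda$.

*Proof:* Take $B=P_T$, which is regular by Section 2.2. Let $E=KL(P,B)$. Write $R$ as $g_w$ plus a constant, and note that $B[R]=0$. By Lemma 1 and stationarity,
$$|w|^2/C\le\mathrm{Var}_B(g_w)=B[Rg_w]=(B-P)[Lg_w]\le C|w|\sqrt{AE}.$$
So $|w|\le C\sqrt{AE}$.

Let $Y=KL(Q^t,B)$. As $\log(Q^t/B)$ is a sum of edge functions, $\dot Y=Q^t[L\log(Q^t/B)]$. By (4), (5) and Lemma 1(b),
$$\dot Y\le-\frac{\lambda Y}{DA}+CA\sqrt{EY}\le-\frac{\lambda Y}{2DA}+CA^3E.$$
Integrating gives the claim. □

For bounded $A$, a good tree approximation of the steady state thus suffices to make inference accurate in the long run. No contraction factor of the network has to be estimated.

### 4.3 Is Continuous Time Needed?

Theorem 1 has no analogue for general DBNs, even sparse and noisy ones.

**Proposition 3.** There is $a>0$ such that, for infinitely many $n$, some DBN on $n$ bits has the following properties. Each variable has three parents and at most six children. All conditional probabilities are at least $1/20$. Starting from the uniform distribution $B$, for all $t\ge1$ and $U\subseteq I$,
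$$KL(P^t_U,B_U)\le2^{|U|}e^{-an},\qquad KL(P^t,B)\ge n/7.$$

*Proof:* Gallager [23] showed that, for some $a'>0$ and infinitely many $n$, there is a binary $(n/2)\times n$ matrix $G$ with three ones per column and six per row, whose nonzero kernel vectors have weight at least $a'n$. Set
$$X^{t+1}=G^\top X^t_{\{1,\dots,n/2\}}+\zeta^t\pmod 2,$$
where the bits of $\zeta^t$ are independent and equal 1 with probability $1/20$.

The Fourier coefficients satisfy $\widehat{P^{t+1}}(u)=0.9^{\|u\|_1}\widehat{P^t}(Gu,0)$. For $u\ne0$, either $Gu\ne0$ or $\|u\|_1\ge a'n$. By induction, all nontrivial coefficients have modulus at most $0.9^{a'n}$. Parseval's identity and $KL\le\chi^2$ give the first bound.

Each noise bit has entropy below $0.2$. So $X^t$ has entropy at most $(n/2)\log2+0.2n$ for $t\ge1$, which gives the second bound. □

**Practical considerations.** A certificate should therefore be computed against a continuous-time model of the pathway, even if the approximation was produced by a DBN. The constants of Theorem 1 grow quickly with $D$, and we have not optimized them.

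## 5 Do Pairs of Species Suffice?

### 5.1 Reactions Involving Two Species

Suppose that all supports have at most two species. This is the case when variables are activation levels of proteins and each regulator acts separately on its target. For a product approximation, panels are then pairs or singletons, so Theorem 1 bounds the total correlation by mutual informations of reacting pairs. At steady state, a direct argument gives an explicit constant, independent of $|V|$.

Let $\Delta\ge1$ bound the number of reaction partners of a species. Let $\Lambda$ satisfy
$$\sum_{r:\,i\in S_r}\max_x\sum_{x'}c_r(x,x')\le\Lambda\quad\text{for all }i,$$
and put $\kappa=\Lambda/\lambda\ge1$.

**Theorem 2.** Suppose that $\lambda>0$ and that all supports have at most two species. Let $P$ be the steady state and $T$ its Chow-Liu tree. Then
$$KL(P,P_T)\le\Big(1-\frac{1}{130\,\Delta^2\kappa^2}\Big)KL(P,P_{\rm FF}).$$

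*Proof:* Merge the reactions that have the same two-element support $e$. Let
$$M_i=MI(X_i,X_{-i}),\qquad M=\sum_iM_i,\qquad S=\sum_eMI_e.$$
By the chain rule, $TC(P)\le M$. Let $\partial_r$ denote the time derivative at $P$ when only reaction $r$ runs. By stationarity, $\sum_r\partial_r$ vanishes on every smooth functional.

Decompose $TC(P)=TC(P_{S_r})+MI(X_{S_r},X_{I\setminus S_r})+TC(P_{I\setminus S_r})$. Reaction $r$ fixes the last term and cannot increase the middle one. Hence $\partial_eTC\le\partial_eMI_e$, and $\partial_rTC\le0$ for one-species reactions. For the turnover of $i$, convexity of mutual information in the channel gives $\partial_rTC\le-\lambda M_i$. Therefore
$$\lambda M\le\sum_e\partial_eMI_e=-\sum_e\sum_{r\ne e}\partial_rMI_e.\tag{12}$$

Fix $e=\{i,j\}$. The reactions involving $j$ but not $i$ have total generator $\Lambda(\Pi-\mathrm{Id})$, where the Markov kernel $\Pi$ acts on $X_{-i}$ only. Let $p$ and $p'$ be the laws of $(X_i,X_j)$ before and after applying $\Pi$ to $P$. Let $q$ and $q'$ be the products of their respective marginals, and let $f=p/q$. The contribution of these reactions to the right side of (12) is
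$$\Lambda\,\big(MI_e-p'[\log f]\big).\tag{13}$$

We use three facts.

- $KL(p',q')\le M_i$, by data processing.
- $q'[f]=1$, since the law of $X_i$ is unchanged.
- $p'\le2p$, and hence $q'\le2q$. Indeed, the reactions involving $i$ change $p$ at a rate at least $-\Lambda p$, so stationarity gives $\Lambda(p'-p)\le\Lambda p$.

Let $h=\min(f,2)$ and $\psi=\Psi(f,1)$, so that $q[\psi]=MI_e$. Pointwise,
$$0\le f(h-1-\log h)\le2\psi,\qquad f-h\le\tfrac32\psi,\qquad\max(1,f)(h-1)^2\le6\psi.\tag{14}$$
For $f\le2$, these follow from $\psi\ge\frac38(f-1)^2$ and $f(f-1-\log f)=(f-1)^2-\psi$. For $f\ge2$, they follow from $\psi\ge3f/16$ and $\psi\ge(f-2)\log2$.

Now
$$-p'[\log f]\le-p'[\log h]=p'[h-1-\log h]+q'[f-h]+(q'-p')[h-1].$$
By (14), the first two terms are at most $4MI_e$ and $3MI_e$. By the Cauchy-Schwarz inequality and $|\sqrt{p'}-\sqrt{q'}|^2\le KL(p',q')$, the third is at most
$$\sqrt{M_i}\,\Big(\sqrt{p'[(h-1)^2]}+\sqrt{q'[(h-1)^2]}\Big)\le2\sqrt{12\,M_i\,MI_e}.$$
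So (13) is at most $\Lambda(8MI_e+7\sqrt{M_i\,MI_e})$. Summing over both orientations of each pair, we get
$$M\le\kappa\big(16S+7\sqrt{2\Delta MS}\big)\le16\kappa S+M/2+49\kappa^2\Delta S.$$
Thus $TC(P)\le130\,\Delta\kappa^2S$.

Finally, let each species give distinct labels in $\{1,\dots,\Delta\}$ to its edges towards species of higher index. Each label defines a forest. So the Chow-Liu tree has weight at least $S/\Delta$, and (1) concludes the proof. □

The restriction on supports is necessary. Take the three bits of the running example, with turnover and the reaction $X_3:=X_1\oplus X_2$. The dynamics commutes with flipping any two bits, so all pair marginals of the steady state are uniform. Yet even parity is favored. The total correlation is positive, and no tree captures any of it.

### 5.2 Bimolecular Mass-Action Kinetics

A binding reaction $E+S\to ES$ involves three species, so Theorem 2 does not cover it. Under mass action, however, it is enough that each *side* of a reaction has at most two molecules.

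Let now $X\in\mathbb N^n$ count molecules. There are finitely many reactions $y_r\to y'_r$, whose complexes $y_r,y'_r\in\mathbb N^n$ have at most two molecules each. Reaction $r$ fires at rate $k_r(x)_{y_r}$, where $(x)_y=\prod_ix_i(x_i-1)\cdots(x_i-y_i+1)$. Turnover is replaced by *dilution*: for each unit vector $e_i$, there is a reaction $e_i\to0$ with rate constant at least $\lambda\ge0$.

Let $m_i=P[X_i]$, and let $\pi$ be the product of Poisson laws with these means. Define the fluxes, the net flux into a complex, and the normalized excess covariances by
$$v_r=k_rm^{y_r},\qquad J_y=\sum_{r:\,y'_r=y}v_r-\sum_{r:\,y_r=y}v_r,\qquad\rho_{ij}=\frac{\mathrm{Cov}(X_i,X_j)-m_i1_{i=j}}{\sqrt{m_im_j}}.$$
The following quantity involves only first and second moments:
$$\sigma=\sum_{i\le j}\frac{J_{e_i+e_j}}{\sqrt{m_im_j}}\,\rho_{ij}.$$

**Theorem 3.** Let $P^s$ solve the master equation of such a network on $[0,t]$, with positive means and bounded second moments. Then
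$$TC(P^t)\le KL(P^t,\pi^t)\le e^{-\lambda t}KL(P^0,\pi^0)+\int_0^te^{-\lambda(t-s)}\sigma(s)\,ds.\tag{15}$$
Suppose moreover that $P$ is a steady state, that $\lambda>0$, and that $\sum_rv_r(y_{r,i}+y'_{r,i})\le\Lambda m_i$ for all $i$. Then
$$KL(P,\pi)\le\frac\sigma\lambda\le\frac\Lambda\lambda\Big(\max_{T\text{ tree}}\sum_{\{i,j\}\in T}|\rho_{ij}|+\frac12\sum_{i:\ 2e_i\text{ is a complex}}|\rho_{ii}|\Big).\tag{16}$$

The proof is in Appendix 2. These bounds also apply to the error of every tree approximation $P_T$, by (1).

In particular, suppose that such a steady state has $\rho_{ij}=0$ whenever $e_i+e_j$ is a complex. Then it is exactly a product of Poisson laws. Its stationarity reads $\sum_yJ_y(x)_y/m^y=0$ for all $x$. The polynomials $(x)_y$ are linearly independent, so $J=0$: the network is complex balanced.

## 6 Conclusion and Perspectives

For regular networks in continuous time, the joint error of a regular approximation can be read, up to controlled factors, from small panels observed over time. This supports the practice of validating approximations on marginals, and says which marginals to use: those of each reaction together with its neighboring clusters.

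Our results concern stochastic jump models. They do not cover the perturbed ODE models of [1], and we have not tested the certificates experimentally. Two questions seem natural. The first is whether Theorem 1 extends to approximations with vanishing probabilities, which exact conservation laws would require. The second is whether the mass-action bound has a two-sided version, relative to a tree distribution, that is uniform in the copy numbers.

## Appendix 1: Tensorization for Cluster and Tree Distributions

We prove Proposition 1 using two standard facts [18], [24].

- For independent blocks, $A(B_1\otimes B_2)\le\max(A(B_1),A(B_2))$.
- If $\log(B'/B)$ has oscillation at most $\omega$, then $A(B')\le e^\omega A(B)$.

The second holds because every entropy in (2) is an infimum of $B[\Psi(f,z)]$, over constants $z$ or over functions $z(x_{-i})$, and $\Psi\ge0$.

A single variable has $A=1$, and the law of a cluster is within a factor $C$ of the uniform law. This gives the first claim.

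For the second, delete the edges at a centroid of a tree. This changes $\log B$ by a function of oscillation at most $C$, and leaves independent pieces of at most half the size. Recursion gives $A(B)\le e^{C\log_2n}\le n^C$.

For the third, we use a comparison argument in the spirit of [19]. There is $b\ge1/C$ such that, under $B$, each value of a variable has probability at least $b$ given any other variables. Root the forest. Let $O_v$ be the set of vertices other than $v$ and its descendants. Writing $TV$ for total variation distance, put
$$a_v^2=Q\big[TV\big(Q_v(\cdot\mid X_{O_v}),B_v(\cdot\mid X_{O_v})\big)^2\big].$$
The conditional law $B_v(\cdot\mid X_{O_v})$ depends only on the parent of $v$. By convexity, replacing $O_v$ by a subset that contains the parent, if there is one, cannot increase this expectation. The chain rule with parents first, together with $KL\le\chi^2$, thus gives
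$$KL(Q,B)\le\frac4b\sum_va_v^2.\tag{17}$$

Choose $k\le C$ such that $N=Dk^D$ satisfies $N^2(1-b)^k\le1/2$. Let $K_v$ consist of $v$ and its descendants at distance less than $k$. Let $\Gamma$ be the set of its descendants at distance $k$.

Condition both laws on $x_{O_v}$, and let $\Pi$ be the kernel giving the law of $X_v$ from $X_\Gamma$ under $B$. Changing one coordinate $u\in\Gamma$ changes this law by at most $(1-b)^k$. Indeed, given the other coordinates of $\Gamma$, the path from $u$ to $v$ is a Markov chain with transition probabilities at least $b$. So $\Pi$ contracts total variation by the factor $N(1-b)^k$, and the conditioned laws satisfy
$$TV(Q_v,B_v)\le TV(Q_v,Q_\Gamma\Pi)+N(1-b)^k\,TV(Q_\Gamma,B_\Gamma).$$

We take $L^2(Q)$ norms over $x_{O_v}$. The kernel $\Pi$ is also the law of $X_v$ under $B$ given all variables outside $K_v$. By Jensen's and Pinsker's inequalities, the first term therefore has norm at most $d_{K_v}(Q,B)^{1/2}$. For the second, couple the variables of $K_v\cup\Gamma$ one at a time, with parents first. This bounds the norm of $TV(Q_\Gamma,B_\Gamma)$ by $\sum_{u\in K_v\cup\Gamma}a_u$. Hence
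$$a_v\le d_{K_v}(Q,B)^{1/2}+N(1-b)^k\sum_{u:\ \mathrm{dist}(u,v)\le k}a_u.$$

The matrix $1_{\mathrm{dist}(u,v)\le k}$ has operator norm at most $N$. By our choice of $k$, it follows that $\sum_va_v^2\le4\sum_vd_{K_v}(Q,B)$. Each conditional law of $B$ on $K_v$ is within a factor $C$ of the uniform law, so $d_{K_v}\le C\sum_{u\in K_v}d_{\{u\}}$. Each $u$ lies in at most $N$ sets $K_v$. With (17), this proves the third claim. □

## Appendix 2: Proof of Theorem 3

The first inequality in (15) holds because $P_{\rm FF}$ minimizes $KL(P,\cdot)$ over products.

Let $E=KL(P,\pi)$, $f=P/\pi$ and $f_y(x)=f(x+y)$. The expected total jump rate is bounded on $[0,t]$. Applying the master equation to truncations of $X_i$ shows that $m_i$ is Lipschitz, and so bounded away from zero. Consequently $\sum_x|\dot P(x)|$, $\sum_x|\dot\pi(x)|$ and $E\le-P[\log\pi]$ are bounded.

The Poisson identity $\pi(x+y)(x+y)_y=m^y\pi(x)$ gives $\pi[f_y]=P[(X)_y]/m^y$. This equals 1 if $y$ has at most one molecule, and $1+\rho_{ij}/\sqrt{m_im_j}$ if $y=e_i+e_j$. Since $\sum_yJ_y=0$,
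$$\sum_yJ_y\,\pi[f_y]=\sigma.\tag{18}$$

To differentiate the entropy on an infinite space, we truncate it. For $M>1$, let $\bar u$ be the projection of $u$ on $[1/M,M]$, and define
$$E_M=\pi[f\log\bar f-\bar f+1],$$
$$\Psi_M(a,b)=\bar b-\bar a-a\log(\bar b/\bar a)=\int_a^b\Big(1-\frac au\Big)1_{[1/M,M]}(u)\,du.$$
Both are nonnegative, and they increase to $E$ and $\Psi$ as $M\to\infty$. Termwise differentiation is justified because $\bar f$ and $\log\bar f$ are bounded. For almost every time,
$$\dot E_M=P[L\log\bar f]+\sum_x\dot\pi(x)(1-\bar f(x)).$$
By the Poisson identity, this equals
$$-\sum_rv_r\,\pi[\Psi_M(f_{y_r},f_{y'_r})]+\sum_yJ_y\,\pi[\bar f_y]-\sum_i\dot m_i\,\pi[\bar f_{e_i}-\bar f].$$

We integrate the derivative of $e^{\lambda s}E_M(s)$ and let $M\to\infty$. Monotone convergence applies to the first sum. Dominated convergence applies to the other two, as $\bar f\le1+f$. The second tends to $\sigma$ by (18), and the third tends to zero. We obtain
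$$e^{\lambda t}E(t)=E(0)+\int_0^te^{\lambda s}\Big(\sigma+\lambda E-\sum_rv_r\,\pi[\Psi(f_{y_r},f_{y'_r})]\Big)ds.$$

Wu's modified logarithmic Sobolev inequality [25] states that a density $f$ with respect to a product of Poisson laws satisfies
$$\pi[f\log f]\le\sum_im_i\,\pi[\Psi(f_{e_i},f)].$$
It extends from positive to nonnegative densities by mixing $f$ with 1 and using convexity. The dilution reactions alone thus contribute at least $\lambda E$ to the sum over $r$. This proves (15). At steady state it gives $E\le\sigma/\lambda$.

It remains to bound $\sigma$. The assumption on $\Lambda$ gives $\sum_yy_i|J_y|\le\Lambda m_i$. In particular $|J_{2e_i}|/m_i\le\Lambda/2$, which handles the diagonal terms. For $i\ne j$, let
$$w_{ij}=\frac{|J_{e_i+e_j}|}{\Lambda\sqrt{m_im_j}}\le\frac{|J_{e_i+e_j}|}{2\Lambda}\Big(\frac1{m_i}+\frac1{m_j}\Big).$$
For any set $U$ of at least two species, the sum of $w_{ij}$ over the pairs in $U$ is at most $|U|/2\le|U|-1$.

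Let $T$ be a maximum spanning tree for the weights $|\rho_{ij}|$, and fix $z\ge0$. Each connected component $U$ of the graph $\{|\rho_{ij}|>z\}$ contains exactly $|U|-1$ edges of $T$ of weight above $z$. Therefore
$$\sum_{i<j}w_{ij}\,1_{|\rho_{ij}|>z}\le\sum_{\{i,j\}\in T}1_{|\rho_{ij}|>z}.$$
Integrating over $z$ gives $\sum_{i<j}w_{ij}|\rho_{ij}|\le\sum_{\{i,j\}\in T}|\rho_{ij}|$, and (16) follows. □
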